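# Synchronization Profiles and Diffusive Coarsening of Vertex-Transitive Networks on High-Dimensional Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient descent flow of the quadratic disagreement function on the Stiefel manifold $\mathsf{St}(p,n)$ synchronizes almost globally on every connected graph if $p\le n-2$. This does not tell us when the agents agree, or on what. We answer both questions for independent uniform initial states on undirected vertex-transitive graphs, provided that $n/p$ exceeds a fixed power of $\log(2nN/\lambda)$. Here $N$ is the number of agents and $\lambda$ is the spectral gap of the normalized Laplacian $L$. With high probability, every agent stays close to a rescaled solution of the linear consensus equation for all time. Hence the order parameter is close to $(\operatorname{tr}e^{-2tL})^{-1/2}$, and the final state is close to the projected average of the initial states. On the infinite lattice $\mathbb Z^d$, with $p$ and $d$ fixed and $n\to\infty$, we prove the diffusive coarsening law with its constant: the mean squared distance between neighbors is asymptotic to $pd/(2t)$ for $1\ll t\le\exp(o(n^{1/3}))$.

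## I. Introduction

A consensus protocol is of use in a large network only if its transient can be predicted. On the Stiefel manifold, the eventual outcome is known. Markdahl, Thunberg, and Gonçalves showed that the quadratic disagreement function has no spurious minimizers on any connected graph if $p\le\frac{2n}{3}-1$ [1], and that its gradient descent flow then synchronizes almost globally [2]. McRae and Boumal extended this to $p\le n-2$ [3], which is the exact range [4]. These proofs show that the equilibria outside the consensus manifold are strict saddles. They give no bound on the time spent far from consensus, and in general a sequence of strict saddles can delay gradient descent for an exponentially long time [5].

Quantitative results are more limited. Near consensus, the rate is that of the linear protocol [6]. On the sphere one can exploit an open hemisphere that contains all agents, but for random initial states such a hemisphere is likely to exist only if $n$ is at least about $N/2$ [7]. For all-to-all coupling on the sphere, the transient has been described when the dimension is large in terms of $N$ [8], and through the mean-field limit [9]. For sparse networks on the circle, the time needed by a random initial state is raised as a question in [10].

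The same question is an old one in physics. For $p=1$, the flow on $\mathbb Z^d$ from independent uniform states is the $\mathsf O(n)$ ferromagnet after a quench to zero temperature. Apart from some exceptional small values of $n$, aligned regions are predicted to grow like $t^{1/2}$ [11]. The standard approximation goes back to Ohta, Jasnow, and Kawasaki [12]. It replaces the spins by a normalized solution of the heat equation, and is formally exact at $n=\infty$ [11]. For finite $n$, a Grönwall estimate only justifies it for $t=O(\log n)$. The method of Kohn and Otto [13] shows that various models cannot coarsen too fast. A proof that coarsening does occur must use the randomness of the initial states, since there are equilibria of positive energy.

This paper proves that the approximation holds uniformly over all agents and all times on every finite, connected, undirected vertex-transitive graph, once $n/p$ is polylogarithmic in $nN/\lambda$. The number of agents and the mixing time may thus be as large as the exponential of a power of $n/p$. On the lattice, the same estimates give the predicted correlation function and energy decay of the noise-free flow over a stretched exponential range of times. The method does not cover small dimensions such as $n=3$.

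The proof does not track the growth of errors around the limiting dynamics. It shows that the flow map has a bounded Lipschitz constant as long as the edge lengths are typical. Concentration of measure then keeps the edge lengths typical.

## II. Problem Formulation

### A. Preliminaries

For $X,Y\in\mathbb R^{n\times p}$, let $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. We write $\|X\|$ for the Frobenius norm and $\|X\|_2$ for the spectral norm. The Stiefel manifold is
$$\mathsf{St}(p,n)=\{S\in\mathbb R^{n\times p}\mid S^\top S=I\},\qquad p<n.$$
Its normal space at $S$ consists of the matrices $SB$ with $B$ symmetric. The orthogonal projection on the tangent space is $\Pi_SX=X-S\operatorname{sym}(S^\top X)$, where $\operatorname{sym}B=\frac12(B+B^\top)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Give $\Omega=\mathsf{St}(p,n)^N$ the distance $(\sum_k\|S_k-S_k'\|^2)^{1/2}$ and the uniform probability measure $\mathbb P$. For $n\ge3$, every $\gamma$-Lipschitz function $f:\Omega\to\mathbb R$ satisfies
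$$\mathbb P(|f-\mathbb Ef|>s)\le2e^{-cns^2/\gamma^2},\qquad \operatorname{Var}f\le\frac Cn\,\mathbb E\|\nabla f\|^2.\tag{1}$$
Both follow from the logarithmic Sobolev inequality on products of copies of $\mathsf{SO}(n)$ [14, Ch. 5]. Indeed, keeping the first $p$ columns is a $1$-Lipschitz map that sends Haar measure to the uniform measure.

### B. The Gradient Descent Flow

Let $\mathcal G$ be a connected graph on $N\ge2$ agents. Its weights satisfy $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and $\sum_ja_{ij}=1$. The Laplacian $(LX)_i=\sum_ja_{ij}(X_i-X_j)$ has smallest positive eigenvalue $\lambda\le2$. Write $D_{ij}=S_i-S_j$. The potential function is
$$U=\tfrac14\sum_{i,j}a_{ij}\|D_{ij}\|^2,$$
and its gradient descent flow is $\dot S_i=-\Pi_{S_i}(LS)_i$, as in [1]. Since $\operatorname{sym}(S_i^\top S_j)=I-\frac12D_{ij}^\top D_{ij}$, the flow takes the form
$$\dot S_i+(LS)_i=S_iV_i,\qquad V_i=\tfrac12\sum_ja_{ij}D_{ij}^\top D_{ij}\succeq0.\tag{2}$$
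Note that $\sum_i\operatorname{tr}V_i=2U$. Throughout, the initial states are independent and uniformly distributed.

### C. Vertex-Transitive Graphs

**Definition 1.** The graph $\mathcal G$ is *vertex-transitive* if any agent can be mapped to any other by a permutation that preserves the weights.

This class contains all Cayley graphs. Within it, the condition $\sum_ja_{ij}=1$ only fixes the unit of time. Let $P_t=e^{-tL}$ and $u_{ij}(t)=\sum_k|P_t(i,k)-P_t(j,k)|$. By transitivity,
$$r(t)^2:=\sum_kP_t(i,k)^2=P_{2t}(i,i)=\tfrac1N\operatorname{tr}e^{-2tL}$$
does not depend on $i$, and $N^{-1/2}\le r(t)\le1$.

**Definition 2.** A number $\beta$ is a *regularity constant* of $\mathcal G$ if, for all $t>0$,
$$\sum_ja_{ij}u_{ij}(t)^2\le\frac\beta t,\qquad 2\log\frac{4\,r(t/2)}{r(t)}\le\beta.\tag{3}$$

Since $r$ is nonincreasing, $\beta\ge2$.

**Example 3.** Every vertex-transitive graph has the regularity constant $\beta=3+2\log N$. The second inequality in (3) is immediate. The first follows from a known entropy argument, cf. [15]. The entropy $\mathcal H(t)$ of $P_t(i,\cdot)$ does not depend on $i$. Differentiating and using Pinsker's inequality gives
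$$\dot{\mathcal H}=\sum_ja_{ij}\sum_kP_t(j,k)\log\frac{P_t(j,k)}{P_t(i,k)}\ge\tfrac12\sum_ja_{ij}u_{ij}(t)^2.$$
Each $u_{ij}$ is nonincreasing, and $0\le\mathcal H\le\log N$. Hence $t\sum_ja_{ij}u_{ij}(t)^2\le2\log N$.

**Example 4.** The torus $(\mathbb Z/m\mathbb Z)^d$, with $m\ge3$ and nearest neighbor weights $1/(2d)$, has the regularity constant $\beta=Cd$. Its kernel is a product of $d$ cycle kernels at time $t/d$. The cycle kernel is the projection of the kernel $q_t$ on $\mathbb Z$, which is symmetric and unimodal. Hence $u_{ij}(t)\le2q_{t/d}(0)\le C\sqrt{d/t}$ for neighbors. The return probability on the cycle is within constant factors of $\max\{(1+t)^{-1/2},1/m\}$, so $r(t/2)/r(t)\le C^d$.

### D. Problem Statement

Run the linear consensus protocol from the same initial states, and rescale its solution so that its mean squared norm remains $p$:
$$Y_i(t)=\frac1{r(t)}\sum_kP_t(i,k)S_k(0).\tag{4}$$
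Our aim is to show that $S_i(t)$ stays close to $Y_i(t)$ when $n$ is far smaller than both $N$ and $1/\lambda$. The nonlinear term in (2) is not a small perturbation. Along the way, it amplifies the average of the states by a factor of about $\sqrt N$.

## III. Main Result

We state the results first and then summarize the proof, which occupies Sections III-A to III-G.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal G$ be a connected vertex-transitive graph as in Section II-B, with regularity constant $\beta$. Let $\ell\ge\log(2nN/\lambda)$, and assume that*
$$\varepsilon:=\beta^2\ell\sqrt{\frac{p+\ell}{n}}\le c.$$
*Then, with probability at least $1-e^{-\ell}$, all agents converge to a common state $S_\infty$ and*
$$\sup_{t\ge0}\,\max_i\|S_i(t)-Y_i(t)\|_2\le C\varepsilon.\tag{5}$$

By Example 3, the error is small on every vertex-transitive graph once $n\gg(p+\ell)\ell^6$. By Example 4, $n\gg(p+\ell)\ell^2$ suffices on tori of fixed dimension.

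Let $\hat S$ be the polar factor of $\sum_kS_k(0)$, i.e., the induced arithmetic mean [16] of the initial states. Let $\bar S(t)=\frac1N\sum_iS_i(t)$.

**Corollary 6.** *Under the assumptions of Theorem 5, with probability at least $1-e^{-\ell}$,*
$$\|S_\infty-\hat S\|_2\le C\varepsilon,\qquad \sup_{t\ge0}\big\|\bar S(t)-(\operatorname{tr}e^{-2tL})^{-1/2}\hat S\big\|_2\le C\varepsilon.$$

**Example 7.** The quantity $\operatorname{tr}e^{-2tL}-1$ is the squared $L^2$ distance of the random walk on $\mathcal G$ from equilibrium. The order parameter $\|\bar S\|/\sqrt p$ therefore rises at the $L^2$ mixing time. On the cycle this time is of order $N^2$. On the hypercube $\{0,1\}^k$ the trace is $(1+e^{-4t/k})^k$. If $k\to\infty$ and $\varepsilon\to0$, the order parameter at time $\frac k4\log k+sk$ thus converges in probability to $\exp(-\frac12e^{-4s})$.

Next consider $\mathbb Z^d$ with nearest neighbor weights $1/(2d)$. The flow (2) is well defined there because its vector field is Lipschitz in the supremum norm. Define $Y_i$ by (4), with $r(t)^2=P_{2t}(i,i)$.

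**Theorem 8.** *Let $d\ge1$, $T\ge16$, $\ell=5d\log(2nT)$, and $\varepsilon_T=\ell\sqrt{(p+\ell)/n}$. There are $c_d,C_d>0$, depending only on $d$, such that the following holds on $\mathbb Z^d$ whenever $\varepsilon_T\le c_d$.*

*(i) For all $i$ and $t\le T$, $\ \mathbb E\|S_i(t)-Y_i(t)\|^2\le C_d\,\varepsilon_T^2\,p$.*

*(ii) For all $i,j$ and $1\le s\le t\le T$,*
$$\left|\frac1p\,\mathbb E\langle S_i(t),S_j(s)\rangle-\Big(\frac{2\sqrt{ts}}{t+s}\Big)^{d/2}\exp\Big(-\frac{d\,|i-j|^2}{2(t+s)}\Big)\right|\le C_d\Big(\varepsilon_T+\frac1s\Big).$$

*(iii) For all neighbors $i,j$ and $8\le t\le T/2$,*
$$\left|\frac{2t}{pd}\,\mathbb E\|S_i(t)-S_j(t)\|^2-1\right|\le C_d\sqrt{\varepsilon_T+1/t}.$$

For fixed $p$ and $d$, the error $\varepsilon_T$ tends to zero if $n\to\infty$ and $\log T=o(n^{1/3})$.

*Outline of the proof.* By symmetry, $\mathbb EV_i(t)=v(t)I$ for a single unknown function $v$. Suppose that all $V_i$ have been close to $vI$ up to time $t$. Then the difference of two solutions is dominated by a scalar heat equation with growth rate $v$. It follows that $S_i(t)$ is a Lipschitz function of the initial states, with a constant close to
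$$\kappa(t)=r(t)\exp\int_0^tv(s)\,ds.$$
As long as $\kappa$ is bounded, concentration of measure keeps $V_i$ close to $vI$.

To control $\kappa$, we show that the derivative of $S_i(t)$ is close to that of $\kappa Y_i(t)$ in most directions. The Poincaré inequality then gives $S_i\approx\kappa Y_i$. Since $S_i$ and $Y_i$ have the same mean squared norm, $\kappa\approx1$. Induction over a fine grid of times closes the argument.

In Sections III-A to III-F we work under the assumptions of Theorem 5 and set
$$\theta=\sqrt{\frac{p+\ell}n},\qquad T_*=\frac{8\ell}\lambda,\qquad \omega(t)=\frac\beta{\beta+t}.$$
A small value of $c$ in Theorem 5 makes $n/\ell^3$ and $\ell$ as large as we please. In particular, $nN\le e^\ell$ and $1+T_*\le e^\ell$. Therefore
$$\theta\ge e^{-\ell/2},\qquad \omega\ge e^{-\ell}\text{ on }[0,T_*],\qquad \int_0^{T_*}\omega\le\beta\ell.\tag{6}$$

### A. Comparison and Concentration

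The first tool is a form of Kato's inequality.

**Lemma 9.** *Let $X_i(t)$ be $C^1$ curves in a Euclidean space, and let $b$ and $\sigma_i\ge0$ be continuous functions. Suppose that*
$$\langle X_i,\dot X_i+(LX)_i\rangle\le b\|X_i\|^2+\sigma_i\|X_i\|$$
*for all $i$. Then*
$$\|X_i(t)\|\le e^{\int_0^tb}\sum_kP_t(i,k)\|X_k(0)\|+\int_0^te^{\int_s^tb}\sum_jP_{t-s}(i,j)\sigma_j(s)\,ds.$$

*Proof.* The functions $x_i=\|X_i\|$ are locally Lipschitz. Where $x_i>0$, the Cauchy–Schwarz inequality gives $\dot x_i+(Lx)_i\le bx_i+\sigma_i$. At almost every time with $x_i=0$, we have $\dot x_i=0$ and $(Lx)_i\le0$, so the same inequality holds. Since $P_t$ has nonnegative entries, variation of constants gives the claim. ∎

**Lemma 10.** *Let $\mathcal A\subset\Omega$ be closed, with $\mathbb P(\Omega\setminus\mathcal A)\le e^{-5\ell}$. Let $Z:\Omega\to\mathbb R^{n\times p}$ be continuous, with $\|Z\|_2\le3\sqrt N$ and $\mathbb EZ^\top Z=\mu I$. Suppose that $Z$ is $\gamma$-Lipschitz on $\mathcal A$. Then, for $\eta=C(\gamma\theta+e^{-2\ell})$,*
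$$\mathbb P\big(\mathcal A\cap\{\|Z^\top Z-\mu I\|_2>4\sqrt\mu\,\eta+2\eta^2\}\big)\le e^{-12\ell}.$$

*Proof.* Fix a unit vector $y\in\mathbb R^p$. Extend $\|Zy\|$ from $\mathcal A$ to a $\gamma$-Lipschitz function $f:\Omega\to[0,3\sqrt N]$. The $L^2$ norm of $\|Zy\|$ is $\sqrt\mu$, and its $L^2$ distance from $f$ is at most $3\sqrt Ne^{-5\ell/2}\le3e^{-2\ell}$.

The variance bound in (1) gives $|\mathbb Ef-\sqrt\mu|\le C\gamma/\sqrt n+3e^{-2\ell}$. The tail bound then gives $|f-\sqrt\mu|\le\eta$ outside a set of probability $9^{-p}e^{-12\ell}$. On the rest of $\mathcal A$,
$$|y^\top(Z^\top Z-\mu I)y|\le2\sqrt\mu\,\eta+\eta^2.$$
The unit sphere of $\mathbb R^p$ has a $\frac14$-net of at most $9^p$ points. The spectral norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [17, Ch. 4]. A union bound completes the proof. ∎

### B. Admissible Times

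The flow and the law of the initial states are invariant under $S_i\mapsto O_1S_iO_2$, for $O_1\in\mathsf O(n)$ and $O_2\in\mathsf O(p)$. Hence $\mathbb ED_{ij}^\top D_{ij}=\mu_{ij}(t)I$ for some scalars $\mu_{ij}(t)$. By transitivity,
$$v(t):=\tfrac12\sum_ja_{ij}\mu_{ij}(t)=\frac{2\,\mathbb EU(t)}{Np}$$
does not depend on $i$. It is nonincreasing, and $v(0)=1$. Define $\kappa=r\exp\int_0^tv$ as in the outline, and let
$$w_i(t)=\tfrac12\sum_ja_{ij}\|D_{ij}^\top D_{ij}-\mu_{ij}(t)I\|_2.$$

Put $\delta=K\beta\theta$, where $K\ge1$ is an absolute constant to be fixed in Lemma 13. The constants that appear until then do not depend on $K$. We take $c$ in Theorem 5 so small that $\delta\beta\ell=K\varepsilon\le\frac14$. Consider the closed sets of initial states
$$\mathcal A_t=\{w_i(s)\le\delta\omega(s)\text{ for all }i\text{ and all }s\le t\}.$$

**Definition 11.** A time $t\le T_*$ is *admissible* if $\frac12\le\kappa\le2$ on $[0,t]$ and $\mathbb P(\Omega\setminus\mathcal A_t)\le e^{-5\ell}$.

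Let $t$ be admissible and $0<s\le t$. Monotonicity of $v$ and (3) give
$$\frac s2\,v(s)\le\int_{s/2}^sv=\log\frac{\kappa(s)\,r(s/2)}{\kappa(s/2)\,r(s)}\le\frac\beta2.$$
Thus $v(s)\le\min\{1,\beta/s\}\le2\omega(s)$. Write $W_i=V_i-vI$ and $b=v+\delta\omega$. On $\mathcal A_t$, at all times in $[0,t]$,
$$\|W_i\|_2\le\delta\omega,\qquad \|V_i\|_2\le b\le3\omega,\qquad \sum_ja_{ij}\|D_{ij}\|_2^2\le6\omega.\tag{7}$$
Moreover, by (6),
$$r(s)\,e^{\int_0^sb}\le\kappa(s)\,e^{1/4}\le3.\tag{8}$$

### C. Dependence on the Initial States

**Lemma 12.** *Let $t$ be admissible and $s\le t$. On $\mathcal A_t$, each $S_i(s)$ is a $3$-Lipschitz function of the initial states. The Lipschitz constants $\gamma_{ij}(s)$ of $D_{ij}(s)$ on $\mathcal A_t$ satisfy*
$$\gamma(s):=\max_i\Big(\sum_ja_{ij}\gamma_{ij}(s)^2\Big)^{1/2}\le122\,\beta\sqrt{\omega(s)}.$$

*Proof.* Take two solutions $S,S'$ whose initial states lie in $\mathcal A_t$ at distance $\rho$, and let $\Delta_i=S_i-S_i'$. The constraints imply
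$$\operatorname{sym}(\Delta_i^\top S_i)=\tfrac12\Delta_i^\top\Delta_i=-\operatorname{sym}(\Delta_i^\top S_i').$$
This identity is also used in [6]. Together with (2) and (7), it gives
$$\langle\Delta_i,\dot\Delta_i+(L\Delta)_i\rangle=\tfrac12\operatorname{tr}\big(\Delta_i^\top\Delta_i(V_i+V_i')\big)\le b\|\Delta_i\|^2.$$
The difference $V_i-V_i'$ does not appear. Comparisons of this kind are classical for harmonic maps [18]. Lemma 9, the Cauchy–Schwarz inequality, and (8) now yield $\|\Delta_i(s)\|\le3\rho$.

For the second claim, write $\dot\Delta+L\Delta=F$, where $F_i=\Delta_iV_i+S_i'(V_i-V_i')$. By (7),
$$\|F_i\|\le9\omega\rho+\tfrac12\sum_ja_{ij}\big(\|D_{ij}\|_2+\|D_{ij}'\|_2\big)\gamma_{ij}\,\rho\le\big(9\omega+\sqrt{6\omega}\,\gamma\big)\rho.$$
Let $\Gamma=\sup_{s\le t}\gamma(s)/\sqrt{\omega(s)}$, which is finite because $\gamma\le6$. Fix $s\le t$ and put $\tau=1/(400\beta\omega(s))$.

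If $\tau>s$, then $s<1$ and $\gamma(s)\le6\le9\sqrt{\omega(s)}$.

If $\tau\le s$, then $\omega\le2\omega(s)$ on $[s-\tau,s]$, so $\|F_k\|\le(18+5\Gamma)\omega(s)\rho$ on this interval. Variation of constants gives
$$\gamma_{ij}(s)\le3u_{ij}(\tau)+(18+5\Gamma)\,\omega(s)\int_0^\tau u_{ij}(\sigma)\,d\sigma.$$
By Minkowski's inequality and (3),
$$\gamma(s)\le3\sqrt{\beta/\tau}+2(18+5\Gamma)\,\omega(s)\sqrt{\beta\tau}\le\big(60\beta+2+\tfrac12\Gamma\big)\sqrt{\omega(s)}.$$
Taking the supremum over $s$ gives $\Gamma\le120\beta+4\le122\beta$. ∎

**Lemma 13.** *If $K$ is a sufficiently large absolute constant, then $\mathbb P(\Omega\setminus\mathcal A_0)\le e^{-10\ell}$, and every admissible $t$ satisfies*
$$\mathbb P\big(\mathcal A_t\cap\{\max_iw_i(t)>\tfrac12\delta\omega(t)\}\big)\le e^{-10\ell}.$$

*Proof.* Apply Lemma 10 to each of the at most $e^{2\ell}$ maps $D_{ij}(t)$. By Lemma 12 and (6), the corresponding numbers $\eta_{ij}$ satisfy $\sum_ja_{ij}\eta_{ij}^2\le C\beta^2\theta^2\omega(t)$. Also $\sum_ja_{ij}\mu_{ij}=2v\le4\omega$. On $\mathcal A_t$, outside a set of probability $e^{-10\ell}$, it follows that
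$$w_i(t)\le\sum_ja_{ij}\big(2\sqrt{\mu_{ij}}\,\eta_{ij}+\eta_{ij}^2\big)\le C\beta\theta\,\omega(t)$$
for all $i$. At time zero the same argument applies with $\mathcal A=\Omega$, because each $D_{ij}(0)$ is $\sqrt2$-Lipschitz on all of $\Omega$. Choose $K\ge2C$. ∎

### D. The Linearized Flow

**Lemma 14.** *Let $t$ be admissible, and regard $Z=S_i(t)-\kappa(t)Y_i(t)$ as a function on $\Omega$. At every point of $\mathcal A_t$, the Hilbert–Schmidt norm of its differential satisfies $\|dZ\|_{\rm HS}^2\le C\varepsilon^2np$.*

*Proof.* Fix an agent $k$ and a matrix $H\in\mathbb R^{n\times p}$. Let $\Xi_j(s)$ be the derivative of $S_j(s)$ when $S_k(0)$ is moved in the direction $\Pi_{S_k(0)}H$. We compare it with $h_j\Pi_{S_j}H$, where
$$h_j(s)=e^{\int_0^sv}P_s(j,k),\qquad \dot h+Lh=vh.$$
The remainder $R_j=\Xi_j-h_j\Pi_{S_j}H$ is tangent at $S_j$, and it vanishes at time zero.

*Step 1: the equation for the remainder.* Define $(\mathcal DX)_j=\dot X_j+(LX)_j-X_jV_j$. Differentiating (2) shows that $(\mathcal D\Xi)_j$ is $S_j$ times a symmetric matrix, so it is normal. Write
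$$h_j\Pi_{S_j}H=h_jH-S_jB_j,\qquad B_j=h_j\operatorname{sym}(S_j^\top H).$$
We have $(\mathcal D(hH))_j=-h_jHW_j$. The product rule for $L$ and (2) give
$$(\mathcal D(SB))_j=S_j\big(\dot B_j+(LB)_j\big)+S_j(W_jB_j-B_jW_j)-\sum_la_{jl}D_{jl}(B_j-B_l).$$
The first term on the right is normal. Therefore
$$\langle R_j,\dot R_j+(LR)_j\rangle=\langle R_j,R_jV_j\rangle+\langle R_j,G_j\rangle,\tag{9}$$
where
$$G_j=h_jHW_j+S_j(W_jB_j-B_jW_j)-\sum_la_{jl}D_{jl}(B_j-B_l).$$

*Step 2: averaging over directions.* For a matrix $X$ that depends linearly on $H$, let $\|X\|_{\rm av}^2$ be the average of $\|X\|^2$ as $H$ runs through the standard basis of $\mathbb R^{n\times p}$. This is a Euclidean norm, and $\|H\|_{\rm av}=1$. For a fixed $M\in\mathbb R^{n\times p}$,
$$\|M^\top H\|_{\rm av}=\|M\|/\sqrt n\le\theta\|M\|_2.\tag{10}$$
Hence $\|B_j\|_{\rm av}\le\theta h_j$ and $\|B_j-B_l\|_{\rm av}\le\theta\,(h_j\|D_{jl}\|_2+|h_j-h_l|)$.

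Put $z=|\sqrt{h_j}-\sqrt{h_l}|$, so that $|h_j-h_l|\le2\sqrt{h_j}\,z+z^2$. Since $\|D_{jl}\|_2\le2$,
$$\|D_{jl}\|_2\,|h_j-h_l|\le h_j\|D_{jl}\|_2^2+3z^2.$$
Combining these bounds with (7) gives
$$\|G_j\|_{\rm av}\le(3\delta+12\theta)\,\omega h_j+3\theta\sum_la_{jl}\big(\sqrt{h_j}-\sqrt{h_l}\big)^2.\tag{11}$$

*Step 3: an entropy bound.* Let $f_j(s)=P_s(j,k)$, which is positive for $s>0$. Then
$$\big((\partial_s+L)(-f\log f)\big)_j=\sum_la_{jl}\Big(f_l\log\frac{f_l}{f_j}-f_l+f_j\Big)\ge\sum_la_{jl}\big(\sqrt{f_j}-\sqrt{f_l}\big)^2.$$
The function $f\log f$ vanishes at time zero. It follows that
$$\int_0^t\sum_{j,l}P_{t-s}(i,j)\,a_{jl}\big(\sqrt{f_j}-\sqrt{f_l}\big)^2ds\le f_i(t)\log\frac1{f_i(t)}\le\ell f_i(t)+\frac1N.\tag{12}$$
The last step uses $x\log(1/(Nx))\le1/N$ and $\log N\le\ell$.

*Step 4: summing over $k$.* Average (9) over $H$ and apply Lemma 9 in the norm $\|\cdot\|_{\rm av}$. Write $R_{ik}$ for $R_i(t)$. By (6), (11), and (12),
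$$\|R_{ik}\|_{\rm av}\le e^{\int_0^tb}\Big[\big((3\delta+12\theta)\beta\ell+3\theta\ell\big)P_t(i,k)+\frac{3\theta}N\Big].$$
Take the Euclidean norm over $k$. By (8) and $N^{-1/2}\le r(t)$, we obtain $\sum_k\|R_{ik}\|_{\rm av}^2\le C\varepsilon^2$.

Finally, write $h_{ik}$ for $h_i(t)$. Then $\kappa Y_i=\sum_kh_{ik}S_k(0)$ and $\sum_kh_{ik}^2=\kappa^2\le4$. Thus
$$\frac{\|dZ\|_{\rm HS}^2}{np}=\sum_k\big\|R_{ik}+h_{ik}\big(\Pi_{S_i(t)}-\Pi_{S_k(0)}\big)H\big\|_{\rm av}^2.$$
By (10), $\|\Pi_SH-H\|_{\rm av}\le\theta$ for every $S\in\mathsf{St}(p,n)$. The sum is therefore at most $C\varepsilon^2$. ∎

**Lemma 15.** *If $t$ is admissible, then*
$$|\kappa(t)-1|\le C\varepsilon,\qquad \mathbb E\|S_i(t)-Y_i(t)\|^2\le C\varepsilon^2p,\tag{13}$$
$$\mathbb P\big(\mathcal A_t\cap\{\max_i\|S_i(t)-Y_i(t)\|_2>C\varepsilon\}\big)\le e^{-10\ell}.\tag{14}$$

*Proof.* The map $Z$ of Lemma 14 has mean zero by symmetry, and $\|Z\|_2\le3\sqrt N$. It is $5$-Lipschitz on $\mathcal A_t$, by Lemma 12 and because $Y_i(t)$ is $1$-Lipschitz.

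Extend $Z|_{\mathcal A_t}$ by Kirszbraun's theorem, and project the values on the Frobenius ball of radius $3\sqrt{Np}$. This gives a $5$-Lipschitz map $\tilde Z$ on $\Omega$ that agrees with $Z$ on $\mathcal A_t$. Almost everywhere on $\mathcal A_t$ we have $d\tilde Z=dZ$. Elsewhere $\|d\tilde Z\|_{\rm HS}^2\le25np$, since the differential has rank at most $np$. Applying the variance bound in (1) to each entry gives
$$\mathbb E\|\tilde Z-\mathbb E\tilde Z\|^2\le C(\varepsilon^2+e^{-5\ell})\,p.$$
Also $\mathbb E\|Z-\tilde Z\|^2\le36Np\,e^{-5\ell}$. Hence $\mathbb E\|Z\|^2\le C\varepsilon^2p$.

The initial states are independent and centered, so $\mathbb E\|Y_i\|^2=p=\|S_i\|^2$. The triangle inequality in $L^2$ now gives both parts of (13).

By symmetry, $\mathbb EZ^\top Z=\mu I$, and we have shown that $\mu\le C\varepsilon^2$. Lemma 10 gives $\|Z\|_2\le C\varepsilon$ on $\mathcal A_t$, outside a set of probability $e^{-12\ell}$. Since $Y_i=(S_i-Z)/\kappa$, a union bound over $i$ proves (14). ∎

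### E. Induction over Time

Divide $[0,T_*]$ into $J=\lceil e^{4\ell}\rceil$ equal intervals with endpoints $t_0<\dots<t_J$. Each has length at most $e^{-3\ell}$. We claim that, for every $\nu\le J$,
$$\tfrac12\le\kappa\le2\ \text{ on }[0,t_\nu],\qquad \mathbb P(\Omega\setminus\mathcal A_{t_\nu})\le(\nu+1)e^{-10\ell}.\tag{15}$$
Since $(J+1)e^{-10\ell}\le e^{-5\ell}$, condition (15) implies that $t_\nu$ is admissible. For $\nu=0$ it follows from $\kappa(0)=1$ and Lemma 13.

Suppose that (15) holds for some $\nu<J$. Then $|\kappa(t_\nu)-1|\le C\varepsilon$ by (13). As $|\frac d{dt}\log\kappa|\le2$, the bound on $\kappa$ extends to $[0,t_{\nu+1}]$.

Every solution satisfies $\|\dot S_i\|_2\le2$, so each $w_i$ is $16$-Lipschitz in time. By (6), $\delta\omega\ge e^{-3\ell/2}$ on $[0,T_*]$. Consequently,
$$\mathcal A_{t_\nu}\cap\{\max_iw_i(t_\nu)\le\tfrac12\delta\omega(t_\nu)\}\subset\mathcal A_{t_{\nu+1}}.$$
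Lemma 13 now gives (15) for $\nu+1$.

It follows that every $t\le T_*$ is admissible, so (13) holds on all of $[0,T_*]$. Apply (14) at each $t_\nu$, and interpolate using $\|\dot S_i\|_2\le2$ and $\|\dot Y_i\|_2\le4\sqrt N$. With probability at least $1-2e^{-5\ell}\ge1-e^{-\ell}$,
$$\max_{t\le T_*}\,\max_i\|S_i(t)-Y_i(t)\|_2\le C\varepsilon.\tag{16}$$

### F. The Final Approach to Consensus

Assume (16), and let $Y_\infty=N^{-1/2}\sum_kS_k(0)$. For $t\ge2\ell/\lambda$, the vector $P_t(i,\cdot)$ is within Euclidean distance $e^{-2\ell}$ of the uniform distribution. For such $t$,
$$\|Y_i(t)-Y_\infty\|_2\le2Ne^{-2\ell}\le\varepsilon.\tag{17}$$
In particular, $\max_i\|S_i-\bar S\|_2\le\frac12$ on $[2\ell/\lambda,T_*]$.

Let $Q=\sum_i\|S_i-\bar S\|^2$, so that $Q\le Np\le e^\ell$ and $2U\ge\lambda Q$. By (2),
$$\dot Q=-4U+2\sum_i\langle S_i-\bar S,S_iV_i\rangle\le-4U\big(1-\max_i\|S_i-\bar S\|_2\big).$$
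Thus $\dot Q\le-\lambda Q$ whenever the maximum is at most $\frac12$. This gives $Q(T_*)\le e^{-5\ell}$. The maximum is bounded by $\sqrt Q$, so the decay continues for all later times.

Since $\|\dot S_i\|\le\|(LS)_i\|\le2\sqrt Q$, each agent travels a distance of at most $4\sqrt{Q(T_*)}/\lambda\le\varepsilon$ after time $T_*$. The agents therefore converge to a common state. Together with (16) and (17), this proves Theorem 5. ∎

Letting $t\to\infty$ in (5) gives $\|S_\infty-Y_\infty\|_2\le C\varepsilon$. All singular values of $Y_\infty$ are then within $C\varepsilon$ of one, so $\|Y_\infty-\hat S\|_2\le C\varepsilon$. Moreover,
$$\frac1N\sum_iY_i(t)=(\operatorname{tr}e^{-2tL})^{-1/2}\,Y_\infty.$$
Averaging $S_i-Y_i$ over $i$ and using (5) proves Corollary 6. ∎

**Remark 16.** A uniform bound such as (5) requires a dimension of order at least $\log N$. Take $p=1$ on a long cycle, where $r(1)<0.6$. With probability at least $e^{-Cn}$, the initial states of $21$ given consecutive agents lie within distance $0.1$ of the first of them. In that case $\|Y_i(1)\|>\frac32$ at the middle agent, whereas $\|S_i(1)\|=1$. If $N\ge e^{2Cn}$, such a block exists with probability tending to one as $n\to\infty$.

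### G. The Infinite Lattice

We now prove Theorem 8. Consider the torus of side $m=\lceil nT\rceil$. It has $N=m^d$ and $\lambda=(1-\cos(2\pi/m))/d$, so
$$\frac8{dm^2}\le\lambda\le\frac{2\pi^2}{dm^2}.$$
For $\ell=5d\log(2nT)$, this gives $\ell\ge\log(2nN/\lambda)$ and $T_*\ge T$. By Example 4, the assumptions of Theorem 5 hold with $\varepsilon\le C_d\varepsilon_T$ if $c_d$ is small. Hence (13) holds on the torus for all $t\le T$.

Couple the torus and the lattice so that their initial states agree within graph distance $R=\lfloor m/3\rfloor$ of agent $i$. Let $e_k(t)$ be the largest spectral norm of the difference of the two solutions among agents within distance $k$ of $i$. Then $e_R\le2$ and $e_k(t)\le4\int_0^te_{k+1}$ for $k<R$. Since $n/\ell$ is large,
$$e_1(t)\le\frac{2(4T)^{R-1}}{(R-1)!}\le e^{-10\ell},\qquad t\le T.$$
The same estimate applies to the linear flow up to time $2T$, and hence to $\sum_kP_t(i,k)S_k(0)$ and $P_{2t}(i,i)$. As $r^2\ge e^{-\ell}$ on the torus, the two versions of $Y_i(t)$ and of $\log r(t)$ differ by at most $e^{-5\ell}$. These errors are negligible below. In particular, (13) implies (i).

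The local central limit theorem [19, Ch. 2] states that, on the lattice and uniformly in $i$, $j$, and $t\ge1$,
$$P_t(i,j)=\Big(\frac d{2\pi t}\Big)^{d/2}\Big(e^{-d|i-j|^2/(2t)}+O_d(1/t)\Big).\tag{18}$$
By independence, $\mathbb E\langle Y_i(t),Y_j(s)\rangle=p\,P_{t+s}(i,j)/(r(t)r(s))$. Now (i), (18), and the Cauchy–Schwarz inequality give (ii).

All edges of the torus are equivalent, so neighbors satisfy $\mathbb E\|D_{ij}(t)\|^2=2p\,v(t)$. The bound on $\kappa$ in (13), together with (18), gives
$$\int_{t_1}^{t_2}v=\frac d4\log\frac{t_2}{t_1}+O_d\Big(\varepsilon_T+\frac1{t_1}\Big),\qquad 1\le t_1\le t_2\le T.$$
Let $8\le t\le T/2$ and $\eta=\sqrt{\varepsilon_T+1/t}$, which is at most $\frac12$ if $c_d\le\frac18$. Since $v$ is nonincreasing,
$$\int_t^{(1+\eta)t}v\le\eta\,t\,v(t)\le\int_{(1-\eta)t}^tv.$$
Both integrals equal $\frac d4\eta+O_d(\eta^2)$. Hence $t\,v(t)=\frac d4+O_d(\eta)$, and the coupling transfers this to the lattice. This proves (iii). ∎

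## IV. Conclusions

On undirected vertex-transitive graphs, with $n/p$ at least polylogarithmic in $nN/\lambda$, the gradient descent flow from a uniformly random start follows the rescaled linear consensus protocol for all time with high probability. This determines the rise of the order parameter and the final state, up to a small error. On $\mathbb Z^d$, for fixed $p$ and $d$ and large $n$, it establishes diffusive coarsening up to times $\exp(o(n^{1/3}))$.

Two questions are not settled here. The first concerns graphs without symmetry, where $\mathbb EV_i$ depends on the agent and the single normalization $\kappa\approx1$ no longer determines it. The second concerns the lattice as $t\to\infty$ with $n$ fixed. The $1/n$ correction to the autocorrelation exponent predicted in [20] suggests that the approximation (4) breaks down once $\log t$ is comparable to $n$, although the growth law $t^{1/2}$ is expected to persist.

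## References

[1] J. Markdahl, J. Thunberg, and J. Gonçalves. Towards almost global synchronization on the Stiefel manifold. arXiv:1803.05264, 2018.

[2] J. Markdahl, J. Thunberg, and J. Gonçalves. High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally. *Automatica*, 113:108736, 2020.

[3] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 34, 2024.

[4] J. Markdahl. Synchronization on Riemannian manifolds: Multiply connected implies multistable. *IEEE Transactions on Automatic Control*, 66, 2021.

[5] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems*, 2017.

[6] S. Chen, A. Garcia, M. Hong, and S. Shahrampour. On the local linear rate of consensus on the Stiefel manifold. arXiv:2101.09346, 2021.

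[7] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11, 1962.

[8] B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on Transformers. *Bulletin of the American Mathematical Society*, 62, 2025.

[9] S. Chen, Z. Lin, and E. Parmaksiz. Uniform-in-time propagation of chaos for the Kuramoto model on the sphere. arXiv:2611.15015, 2026.

[10] P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, and A. Townsend. Expander graphs are globally synchronizing. arXiv:2210.12788, 2022.

[11] A. J. Bray. Theory of phase-ordering kinetics. *Advances in Physics*, 43, 1994.

[12] T. Ohta, D. Jasnow, and K. Kawasaki. Universal scaling in the motion of random interfaces. *Physical Review Letters*, 49, 1982.

[13] R. V. Kohn and F. Otto. Upper bounds on coarsening rates. *Communications in Mathematical Physics*, 229, 2002.

[14] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

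[15] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

[16] A. Sarlette and R. Sepulchre. Consensus optimization on manifolds. *SIAM Journal on Control and Optimization*, 48, 2009.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] W. Jäger and H. Kaul. Uniqueness and stability of harmonic maps and their Jacobi fields. *Manuscripta Mathematica*, 28, 1979.

[19] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[20] T. J. Newman and A. J. Bray. Dynamic correlations in domain growth: a $1/n$ expansion. *Journal of Physics A*, 23, 1990.
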